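# Unbiased Distributed Mean Estimation via a Single Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

DRIVE compresses a vector by rotating it at random, quantizing the result, and attaching a scale. Vargaftik et al. [1] proved that a suitable scale makes the estimate unbiased for every sign-symmetric set of quantization levels. In this note, we derive their theorem from two one-line identities: the error is orthogonal to the input, and one fixed reflection negates the error without changing the message. The argument needs no change of basis and no conditional distribution. We also verify that the expectation exists, which is our only use of sign symmetry.

## 1 Introduction

In Distributed Mean Estimation, a Parameter Server (PS) approximates the average of $n$ clients' vectors from compressed messages. When the individual estimates are independent and unbiased, with bounded variance, the mean squared error of their average is $O(1/n)$. DRIVE [2] obtains unbiased estimates with roughly one bit per coordinate. The main theorem of [1], a report that later became EDEN [3], extends this guarantee to all sign-symmetric quantization levels.

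The proofs in [1, 2, 3] pair each rotation with another one that has the opposite error. They move the input to a coordinate axis, expand the estimate in the columns of the resulting matrix, and negate the first column. This negates the quantizer's input, so sign symmetry is invoked to cancel the errors coordinate by coordinate. The geometric intuition, that the estimate lies on the hyperplane tangent to the sphere at the input, is given in [3, Section 2.3]. Erez [4] also observes this orthogonality and relates it to classical estimation theory, citing [3] for unbiasedness.

A second approach studies the distribution of the error. RaBitQ [5] analyzes the corresponding one-bit inner product estimator by determining the law of the component orthogonal to the input. The simplest earlier proof that we know is that of Ann, Lee, and Oh [6, Appendix E.1], given as part of a distortion analysis. They observe that orthogonal matrices fixing the input leave the rotated input unchanged. They then decompose the unscaled reconstruction and use invariance under this group to compute an expectation conditioned on two statistics: the reconstruction's norm and its inner product with the input.

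Our proof combines the pairing idea of [2] with the observation of [6], and both ideas belong to those works. The simplification lies in the choice of partner, which is the *negative* of the one in [1, 2, 3]. With this choice, the two paired runs send the same message. Compared with [1, 2, 3], this removes the change of basis, the column expansion, and the use of sign symmetry in the cancellation. Compared with [5, 6], one matrix replaces the group, and an identity that holds for each rotation replaces the conditioning and the analysis of the orthogonal component's distribution.

## 2 Preliminaries

We consider a single client with a fixed input $x\in\mathbb R^d$. As in [1], we assume that $x\neq0$.

**Notation:**

- We write $y[i]$ for the $i$th coordinate of $y$, and $\|y\|$ for its Euclidean norm.
- Following [1], a *rotation* is any $R\in\mathbb R^{d\times d}$ with $R^TR=I$, so reflections are included.
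- $\mathcal R_U$ is the uniform (Haar) distribution on rotations. Its defining property is that if $R\sim\mathcal R_U$, then $RH\sim\mathcal R_U$ for every fixed rotation $H$.

**Quantization:** A level set $Q$ is a nonempty closed subset of $\mathbb R$, such as a finite set or a grid. For $t\in\mathbb R$, let $Q(t)$ be the level nearest to $\sqrt d\,t/\|x\|$, with a fixed rule for ties. Like any nearest-level rounding, the map $t\mapsto Q(t)$ is nondecreasing. It acts on vectors coordinatewise.

We call $Q$ *sign-symmetric* if $Q(-t)=-Q(t)$ for all $t\ne0$. This is the hypothesis of [1], relaxed at $t=0$ to accommodate the tie in sets such as $\{-1,+1\}$.

## 3 The DRIVE Algorithm and Its Unbiasedness

Algorithm 1 recalls the scheme of [1]. The client and the PS share a rotation $R\sim\mathcal R_U$.

**Algorithm 1** DRIVE with level set $Q$ [1]

| Client | Parameter Server |
|---|---|
| 1: Set $q=Q(Rx)$ and $S=\lVert x\rVert^2/\langle Rx,q\rangle$. | 1: Receive $(S,q)$. |
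| 2: Send $(S,q)$. | 2: Output $\hat x=S\,R^Tq$. |

The scale only makes sense when its denominator is nonzero, which fails, for example, for $Q=\{0\}$. This requirement is implicit in [1, Theorem 1]. We state it explicitly and add no other assumption.

**Theorem 1** ([1]). *Let $Q$ be sign-symmetric and let $S$ be defined almost surely. Then the output of Algorithm 1 satisfies $\mathbb E[\hat x]=x$.*

**Proof.** The error $\hat x-x$ is orthogonal to $x$, because

$$\langle x,\hat x\rangle=S\,\langle Rx,q\rangle=\|x\|^2. \tag{1}$$

Let $H=2xx^T/\|x\|^2-I$. This symmetric orthogonal matrix fixes $x$ and negates every vector orthogonal to $x$. Run the algorithm with $RH$ in place of $R$. Since $RHx=Rx$, the client sends the same message $(S,q)$, and the PS outputs

$$S\,(RH)^Tq=H\hat x=x-(\hat x-x). \tag{2}$$

As $RH$ is also uniform, $\hat x$ and $2x-\hat x$ have the same distribution. Hence $\mathbb E[\hat x]=2x-\mathbb E[\hat x]$, as required, provided that the expectation exists.

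It exists because $\hat x$ is bounded. Let $m=\|Rx\|_\infty\ge\|x\|/\sqrt d$. Since $Q$ is nondecreasing and sign-symmetric, every $|q[i]|$ is at most $Q(m)$, every term of $\langle Rx,q\rangle$ is nonnegative, and one term equals $m\,Q(m)$. When $S$ is defined we have $q\neq0$, so $Q(m)>0$ and

$$\|\hat x\|=\frac{\|x\|^2\,\|q\|}{\langle Rx,q\rangle}\le\frac{\|x\|^2\sqrt d\,Q(m)}{m\,Q(m)}\le d\,\|x\|.\qquad\blacksquare$$

The last paragraph also shows that $S$ is defined for every rotation whenever $0$ is not a nearest level to $1$, since then $Q(m)\ge Q(\|x\|/\sqrt d)>0$. The analogous condition for interval quantizers appears in [3, Section 2.2].

## 4 Extensions

Section 4.4 of [1] allows each coordinate to have its own level set. The same reflection handles this setting, since (1) and (2) use only that $q$ is determined by $Rx$. We prove the following theorem in Appendix A.

**Theorem 2.** *(a) Let $q$ be any measurable function of $Rx$ with $\langle Rx,q\rangle\neq0$ almost surely. Then $\hat x-x$ and $x-\hat x$ have the same distribution, and $\mathbb E[\hat x]=x$ whenever $\mathbb E\|\hat x\|<\infty$.*

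*(b) If each coordinate uses its own sign-symmetric level set, and at least two of these sets omit $0$, then $S$ is defined almost surely and $\mathbb E[\hat x]=x$.*

Part (b) covers the mixtures of Lloyd–Max level sets that [1] uses for fractional bit budgets, as long as at least two coordinates are transmitted.

**The need for integrability:** The moment condition in (a) cannot be dropped. Let $d\ge2$ and $x=(1,0,\ldots,0)^T$, and suppose that $q$ is always a nonzero multiple of a fixed unit vector $w$. Then $\hat x=u/u[1]$, where $u=R^Tw$ is uniform on the unit sphere. Thus $\hat x[2]$ is distributed as a ratio of independent standard normals. It is therefore a Cauchy variable and has no expectation.

This happens for $Q=\{1\}$, so sign symmetry cannot simply be deleted from Theorem 1. It also happens when one coordinate uses $\{-1,+1\}$ and all others use $\{0\}$. Hence a single nontrivial level set, the condition suggested in [1, Section 4.4], is not sufficient.

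## 5 Conclusions

DRIVE is unbiased because its scale makes the error orthogonal to $x$, and the reflection in the line through $x$ reverses such an error while preserving the message. The only property of the random rotation used in the proof of Theorem 1 is its invariance under this one reflection. The structure of the quantizer serves only to ensure that the expectation exists.

## A Proof of the extension

**Theorem 2.** *(a) Let $q$ be any measurable function of $Rx$ with $\langle Rx,q\rangle\neq0$ almost surely. Then $\hat x-x$ and $x-\hat x$ have the same distribution, and $\mathbb E[\hat x]=x$ whenever $\mathbb E\|\hat x\|<\infty$.*

*(b) If each coordinate uses its own sign-symmetric level set, and at least two of these sets omit $0$, then $S$ is defined almost surely and $\mathbb E[\hat x]=x$.*

**Proof.** Identities (1) and (2) hold unchanged, and $RH\sim\mathcal R_U$. This gives (a).

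For (b), label the coordinates so that the first two level sets omit $0$. These sets are closed, so $|q[1]|,|q[2]|\ge a$ for a constant $a>0$. Each coordinate's quantizer is monotone and receives an input in $[-\|x\|,\|x\|]$, so $\|q\|\le B$ for a constant $B$.

Both $\langle Rx,q\rangle$ and $\|\hat x\|$ depend only on $Rx$, which is uniform on the sphere of radius $\|x\|$. We may therefore write $Rx=\|x\|\,G/\|G\|$ for a standard normal vector $G$. Let $r$ be the norm of the first two coordinates of $G$, and let $W$ be the norm of the remaining ones.

All terms of $\langle Rx,q\rangle$ are nonnegative. Keeping only the first two gives $\langle Rx,q\rangle\ge a\|x\|\,r/\|G\|$, which is positive almost surely. Therefore,

$$\|\hat x\|\le\frac{B\|x\|}{a}\cdot\frac{\|G\|}{r}\le\frac{B\|x\|}{a}\left(1+\frac Wr\right).$$

Here $W$ and $r$ are independent, $\mathbb E[W]\le\sqrt d$, and $\mathbb E[1/r]=\int_0^\infty e^{-t^2/2}\,dt<\infty$. Hence $\mathbb E\|\hat x\|<\infty$, and (a) applies. $\blacksquare$
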